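# A DIRECT PROOF OF STRONG CONJUGATE DUALITY FOR STABLE MULTIOBJECTIVE OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The first part of this paper gives a short proof of a known fact: in the extended Euclidean space, ordered by the interior of a pointed closed convex cone with nonempty interior, every point is comparable with some infimal point of any given set. The second part derives from this fact alone Tanino's theorem that a stable multiobjective problem has no duality gap. The proof needs no convexity, closures, calculus of suprema or biconjugate maps, and it covers infinite optimal values. A supplement verifies stability for convex problems under a local upper bound.

## CONTENTS

1. Introduction
2. Infimum and antichains (Part I)
3. Strong duality for stable problems (Part II)
4. Stability of convex problems (Part II)
5. Conclusion

## 1. Introduction

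This paper gives a simpler proof of the strong duality theorem of multiobjective optimization. Rockafellar's perturbational duality [1] was carried over to several objectives by Tanino and Sawaragi [2] and by Kawasaki [3]. Using the supremal points of Nieuwenhuis [4], Tanino proved that the primal infimum equals the dual supremum whenever the primal problem is stable ([5], Theorem 7.1; see also [6]). Song [7] treated set-valued problems.

The proof in [5] rests on more than fifteen auxiliary statements. They describe the supremum through a closure, decompose the space into three parts, compute suprema of sums and unions, and identify the dual value with a biconjugate. Hernández, Löhne, Rodríguez-Marín and Tammer ([8], Theorem 3.7) gave a short deduction of a Lagrangian version with finite values. It still relies on the decomposition, on rules for iterated infima, and on weak duality in the complete lattice of Löhne and Tammer [9]. Dinh and Long [10] work with an ordered family of "partition-style" sets, again starting from the decomposition and the calculus.

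In the first part we prove one lemma, by taking one infimum of real numbers. In the second part we apply it twice and obtain the theorem under exactly the hypotheses of [5]. No earlier result of vector optimization is assumed.

The ingredients have precedents. The lemma is the covering half of the decomposition of Nieuwenhuis ([4], Lemma I-27; [5], Proposition 4.5). Moving along an interior direction of the cone is the device of Propositions 4.4 and 4.5 in [5], and of the scalarization of Gerth and Weidner [11]. Our last step is a form of the observation that nested partition-style sets are equal ([10], Proposition 2.3(i)). What is offered here is a direct argument in which this lemma replaces all the remaining theory.

# Part I: The Order Structure of the Infimum

## 2. Infimum and antichains

In this section we recall the definitions of [5] and prove the lemma.

Let $D\subset R^p$ $(p\ge 1)$ be a pointed closed convex cone with nonempty interior. Write $y<y'$ when $y'-y\in\operatorname{int}D$. Extend this relation to $\bar R^p=R^p\cup\{\pm\infty\}$ by making $-\infty$ lie below every other point and $+\infty$ above every other point. The relation is transitive and irreflexive. It is reversed by $y\mapsto -y$ and preserved by finite translations, which fix $\pm\infty$.

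For $Y\subset\bar R^p$ put

$$A(Y)=\{z\in\bar R^p: y<z\text{ for some }y\in Y\},\qquad B(Y)=\{z\in\bar R^p: z<y\text{ for some }y\in Y\},$$

and write $A(y)$, $B(y)$ when $Y=\{y\}$.

**Definition 2.1** For $Y\subset\bar R^p$,

$$\operatorname{Inf}Y=\{z\in\bar R^p: z\notin A(Y),\ A(z)\subset A(Y)\},$$

$$\operatorname{Sup}Y=\{z\in\bar R^p: z\notin B(Y),\ B(z)\subset B(Y)\},\qquad \operatorname{Max}Y=Y\setminus B(Y).$$

Two points are *comparable* if they are equal or one is below the other. An *antichain* is a set in which no point is below another.

**Remark 2.1** Directly from the definition, $\operatorname{Max}Y\subset\operatorname{Sup}Y$ and $\operatorname{Inf}Y=-\operatorname{Sup}(-Y)$. Also $\operatorname{Sup}Y$ is an antichain, since a point below one of its elements lies in $B(Y)$.

**Lemma 2.1** *For every $Y\subset\bar R^p$, each $y\in\bar R^p$ is comparable with some point of $\operatorname{Inf}Y$.*

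(Proof) Since $\pm\infty$ are comparable with everything, it suffices to treat $y\in R^p$. Fix $e\in\operatorname{int}D$, and put $\ell(t)=y+te$ for real $t$ and $\ell(\pm\infty)=\pm\infty$. The map $\ell$ is strictly increasing. For $\tau\in[-\infty,+\infty]$ and $a,b\in\bar R^p$ we have

$$a<\ell(\tau)\ \Longrightarrow\ a<\ell(t)\ \text{ for some real }t<\tau, \tag{1}$$

$$\ell(\tau)<b\ \Longrightarrow\ \ell(t)<b\ \text{ for some real }t>\tau. \tag{2}$$

Indeed, (1) is trivial for $a=-\infty$. For finite $a$ it follows from the openness of $\operatorname{int}D$; when $\tau=+\infty$, use $e+(y-a)/t\in\operatorname{int}D$ for large $t$. Changing signs gives (2).

Now let

$$\tau=\inf\{t\in R:\ell(t)\in A(Y)\},\qquad \inf\emptyset=+\infty .$$

By (1), $\ell(\tau)\notin A(Y)$. If $\ell(\tau)<b$, take $t$ as in (2). There is $s<t$ with $\ell(s)\in A(Y)$, and $\ell(s)<\ell(t)<b$ gives $b\in A(Y)$. Hence $\ell(\tau)\in\operatorname{Inf}Y$, and this point is comparable with $y=\ell(0)$. ∎

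# Part II: Conjugate Duality

## 3. Strong duality for stable problems

In this section we state Tanino's theorem and prove it.

Let $X$ and $U$ be locally convex spaces, and let $U^*$ be the space of continuous linear maps from $U$ to $R^p$. Let $\varphi:X\times U\to R^p\cup\{+\infty\}$ be any function. The primal problem is

$$(\mathrm P)\qquad \underset{x}{\text{minimize}}\ \ \varphi(x,0).$$

Put

$$Y(u)=\{\varphi(x,u):x\in X\},\qquad W(u)=\operatorname{Inf}Y(u),\qquad \operatorname{Inf}(\mathrm P)=W(0).$$

The map $W$ is the *perturbation map*. The dual problem is

$$(\mathrm D)\qquad \underset{\Lambda\in U^*}{\text{maximize}}\ \ -\varphi^*(0,\Lambda),$$

where $\varphi^*(0,\Lambda)=\operatorname{Sup}\{\Lambda u-\varphi(x,u):x\in X,\ u\in U\}$. Changing signs, we have

$$-\varphi^*(0,\Lambda)=\operatorname{Inf}Y_\Lambda,\qquad\text{where }\ Y_\Lambda=\bigcup_{u\in U}[Y(u)-\Lambda u].$$

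Let $Z=\bigcup_{\Lambda\in U^*}\operatorname{Inf}Y_\Lambda$ be the set of all dual values. By definition $\operatorname{Sup}(\mathrm D)=\operatorname{Sup}Z$, and we put $\operatorname{Max}(\mathrm D)=\operatorname{Max}Z$.

**Definition 3.1** ([5], Definition 7.2) Problem (P) is *stable* if $W$ is subdifferentiable at $0$, that is, if for every $\hat y\in W(0)$ there is $\Lambda\in U^*$ with

$$-\hat y\in\operatorname{Max}\bigcup_{u\in U}[\Lambda u-W(u)].$$

The point $-\hat y$ always belongs to this union (take $u=0$). So the condition on $\Lambda$ says exactly that

$$w\not<\hat y+\Lambda u\qquad\text{for all }u\in U\text{ and }w\in W(u). \tag{3}$$

**Theorem 3.1** (Tanino) *If* (P) *is stable, then*

$$\operatorname{Inf}(\mathrm P)=\operatorname{Max}(\mathrm D)=\operatorname{Sup}(\mathrm D).$$

(Proof) Let $\hat y\in\operatorname{Inf}(\mathrm P)$. Since $Y(0)\subset Y_\Lambda$,

$$A(\hat y)\subset A(Y(0))\subset A(Y_\Lambda)\qquad\text{for every }\Lambda\in U^*. \tag{4}$$

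As $\operatorname{Inf}Y_\Lambda$ does not meet $A(Y_\Lambda)$, no point of $Z$ is above $\hat y$.

Next choose $\Lambda$ satisfying (3). For any $u$, Lemma 2.1 gives $w\in W(u)$ comparable with $\hat y+\Lambda u$. By (3), this $w$ is equal to or above $\hat y+\Lambda u$. No point of $Y(u)$ is below $w$, so none is below $\hat y+\Lambda u$. Thus $\hat y\notin A(Y_\Lambda)$, and together with (4) this means $\hat y\in\operatorname{Inf}Y_\Lambda\subset Z$. We have shown that

$$\operatorname{Inf}(\mathrm P)\subset\operatorname{Max}Z\subset\operatorname{Sup}Z.$$

Finally, by Lemma 2.1, any $z\in\operatorname{Sup}Z$ is comparable with some $\hat y\in\operatorname{Inf}(\mathrm P)$. Both points lie in the antichain $\operatorname{Sup}Z$, so $z=\hat y$. Hence the three sets are equal. ∎

**Remark 3.1** The proof includes the cases $\hat y=\pm\infty$. It uses nothing about the sets $Y(u)\subset\bar R^p$, so it applies to set-valued $\varphi$ on putting $Y(u)=\bigcup_x\varphi(x,u)$. It also applies unchanged when $R^p$ is replaced by a real topological vector space and $D$ by a convex cone with $\operatorname{int}D\neq\emptyset$ and $0\notin\operatorname{int}D$.

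## 4. Stability of convex problems

This section is a supplement and is not needed for Theorem 3.1. It checks (3) in the convex case by the usual separation argument (compare [5], Proposition 6.3, and [10], Theorem 3.1 and condition $(C_2)$). We call $\varphi$ *convex* if the set $\{(x,u,y)\in X\times U\times R^p: y\in\varphi(x,u)+D\}$ is convex.

**Proposition 4.1** *Let $\varphi$ be convex. Suppose that there are $x_0\in X$, $b\in R^p$ and an open neighborhood $N$ of $0$ in $U$ with $\varphi(x_0,u)\in b-D$ for all $u\in N$. Then* (P) *is stable. When $U=R^m$, such a bound exists as soon as some $\varphi(x_0,\cdot)$ is finite near $0$.*

(Proof) Let $\hat y\in W(0)$. Then $\hat y\ne+\infty$, because $\varphi(x_0,0)$ is finite. If $\hat y=-\infty$, then (3) holds for every $\Lambda$. So let $\hat y$ be finite. The set

$$C=\{(u,y)\in U\times R^p: y\in A(Y(u))\}$$

is convex, contains the open set $N\times(b+\operatorname{int}D)$, and omits $(0,\hat y)$. By the Hahn–Banach separation theorem there are a continuous linear functional $\lambda$ on $U$ and $\mu\in R^p$, not both zero, such that

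$$\lambda(u)+\langle\mu,y-\hat y\rangle\ge0\qquad\text{for all }(u,y)\in C.$$

If $\mu=0$, then $\lambda\ge0$ on $N$, which forces $\lambda=0$. Hence $\mu\neq0$. Since each section $\{y:(u,y)\in C\}$ is open, the inequality is strict on $C$.

Choose $c\in R^p$ with $\langle\mu,c\rangle=1$ and set $\Lambda u=-\lambda(u)c$. The left side of the inequality vanishes at $(u,\hat y+\Lambda u)$, so $\hat y+\Lambda u\notin A(Y(u))$. Since $A(w)\subset A(Y(u))$ for $w\in W(u)$, condition (3) follows.

For the last assertion, take a simplex which has $0$ in its interior and on which $\varphi(x_0,\cdot)$ is finite. For $e\in\operatorname{int}D$ and large $t$, the point $b=te$ lies above the values at the vertices. Convexity extends the bound to the simplex. ∎

**Remark 4.1** Corollary 7.1 of [5] assumes only convexity and finiteness near $0$. In infinite dimensions this is not enough. Take $p=1$, $D=R_+$ and $\varphi(x,u)=g(u)$, where $g$ is a discontinuous linear functional on a normed space $U$. Each $g-\Lambda$ is unbounded below, so $\operatorname{Sup}(\mathrm D)=\{-\infty\}$ while $\operatorname{Inf}(\mathrm P)=\{0\}$. Thus (P) is not stable. Theorem 7.1 of [5] is unaffected.

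## 5. Conclusion

We have proved strong duality for stable multiobjective problems from the definitions and a single lemma. Stability places the primal infimum inside the dual supremum. The inclusion is an equality because the dual supremum is an antichain and every point is comparable with a point of the primal infimum. The closure descriptions, the rules for iterated infima, the biconjugate map and the lattice order that appear in the proofs of [5] and [8] can therefore all be omitted.
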